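# Reliable Aggregation of Calibrated Predictors: A Complete Characterization for Multiclass, Set-Valued and Probabilistic Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rule for combining calibrated predictors is *reliable* if it never performs worse than the worst of them. Peng, Garg and Kleinberg proved that a reliable deterministic rule for binary classification must essentially defer to one fixed predictor. They left open the multiclass case, set prediction, and which restrictions on the data permit collaboration. We determine all reliable rules, deterministic or randomized, for any finite label set and a general loss. A rule is reliable exactly when, label by label, its loss is at most that of following a predictor drawn from a fixed lottery. This settles the multiclass and set prediction questions.

We then show that deferral is still forced for classification and top-$k$ prediction when the predictors are conditionally independent, which strengthens the known theorem even for two classes. Knowing the class prior does not help either, whereas independence together with a lower bound on the prior does. Finally, nearly reliable deterministic classifiers nearly defer, and any deterministic classifier that treats $n$ predictors symmetrically can have accuracy as low as $1/(n+1)$, up to an arbitrarily small error, while every predictor has accuracy at least $1/2$.

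**Index Terms:** Calibration, Ensemble Learning, Human-AI Collaboration, Set Prediction, Proper Losses, Impossibility Theorems

### Why This Characterization Is Needed

Models and human experts are often validated separately and combined afterwards. Each is then known to be calibrated, but their joint behavior is unknown. The least one can ask of the combination is that it match its weakest member. Averaging does so for convex losses, while voting fails for binary classification. This paper gives one necessary and sufficient condition that explains both facts and decides the remaining cases.

## I. Introduction

Suppose that $n$ agents report calibrated distributions over $K$ classes, and a fixed rule turns the reports into a decision. Peng, Garg and Kleinberg [1] studied deterministic rules for $K=2$ under zero-one loss. They showed that a rule which is always at least as accurate as the least accurate agent must follow one fixed agent whenever nobody is certain.

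Their conclusion notes that the theorem does not obviously extend to more classes, and that set prediction might admit successful collaboration. It also asks which restrictions on the distribution make collaboration possible. We treat these as cases of one question: *Which aggregation rules are guaranteed to match the worst of several calibrated agents?*

### A. Motivation: Three Possible Escapes

1. *Richer decisions.* A rule might compromise by choosing everyone's second choice, returning a set of labels, or randomizing.
2. *Small tolerance.* A rule might violate the guarantee by only a negligible amount.
3. *Benign dependence.* The bad instances might all rely on correlated errors.

### B. Related Work

The closest work is [1], from which we take the model and the device of mixing calibrated settings. Other limits on complementarity concern particular families of combiners [2], [3], preservation of calibration [4], or error correlation [5]. Interaction between agents gives positive results in a different model [6].

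Robust aggregation seeks rules that are optimal in the worst case, either against an omniscient forecaster [7], or given the agents' individual experiments [8] or the distribution of their reports [9]. Here the rule knows no distribution, and we describe every rule that meets the guarantee.

The sufficiency half of our characterization is the familiar comparison of a pooled forecast with a random expert [10], [11], [12]. Our contribution is necessity. Its proof reads the multipliers of the calibration constraints as fair bets, an idea from the theory of feasible joint beliefs [13], [14]. Some of our conclusions resemble random dictatorship and stability theorems in social choice [15], [16], which we do not use. The notion of an equitable rule comes from [17].

### C. Approach

Duality assigns each agent a weight and a share of the rule's loss. Profiles with a single dissenter then force that share to equal the agent's own weighted loss.

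Conditionally independent settings do not form a convex family, so they need a different argument. We first measure how far a rule must follow a dissenter against a nearly certain crowd. We then make one class rare in order to test an arbitrary profile.

### D. Contributions

1. A characterization of all reliable rules for general losses (Theorem III.2)
2. Solutions of the multiclass and set prediction problems (Theorem IV.1, Corollary IV.2)
3. Impossibility of matching the second-worst agent under any nontrivial loss (Corollary IV.5)
4. A stability theorem with optimal linear rate, independent of $n$ (Theorem V.1)
5. A tight lower bound on the cost of treating agents symmetrically (Theorem V.3)
6. Forced deferral under conditional independence (Theorem VI.3), and a further assumption under which it disappears (Proposition VI.5)

## II. Framework for Reliable Aggregation

### A. Setup and Notation

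Let $n,K\ge2$. Write $\Delta$ for the probability simplex on $[K]$, $e_y$ for its vertices, and $\Delta^\circ$ for the distributions of full support. Set $\langle p,v\rangle=\sum_{y\in\operatorname{supp}p}p(y)v_y$.

A *profile* is a tuple $\mathbf p=(p_1,\dots,p_n)\in\Delta^n$, and $S(\mathbf p)=\bigcap_i\operatorname{supp}p_i$ is the set of labels that no agent rules out. We write $[p,r]_i$ for the profile in which agent $i$ reports $p$ and all others report $r$.

**Definition II.1 (Decision Problem).** A decision problem is a compact set $A\subseteq[0,\infty]^K$ containing at least one finite vector. Its elements are *actions*, and $a_y$ is the loss of $a$ on label $y$. A *mixed action* is a finite convex combination of actions. The Bayes risk
$$L(p)=\min_{a\in A}\langle p,a\rangle$$
is bounded by some $B<\infty$. A mixed action $s$ is *optimal for* $p$ if $\langle p,s\rangle=L(p)$.

We will use the following immediate fact.

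**(F)** If $s$ is optimal for $q$, and a mixed action $v$ satisfies $v\le s$ on $\operatorname{supp}q$, then $v=s$ on $\operatorname{supp}q$.

**Definition II.2 (Aggregation Rule).** A rule is any map $C$ from profiles to mixed actions. It is *deterministic* if its values lie in $A$. No continuity or measurability is assumed.

**Definition II.3 (Top-$k$ Prediction).** For $1\le k<K$, the actions are $\mathbf 1-\mathbf 1_T$ with $|T|=k$. *Classification* is the case $k=1$. For these problems we write $C=\mathbf 1-c$, so $c_y(\mathbf p)$ is the probability that the output contains $y$. Accuracy is one minus risk, and $V=1-L$.

### B. The Two Core Axioms

**Axiom 1** (Calibration). A *setting* is a finitely supported joint law of a profile $\mathbf P=(P_1,\dots,P_n)$ and a label $Y$ such that
$$\Pr(Y=y\mid P_i=p)=p(y)$$
for every agent $i$, label $y$ and report $p$ of positive probability.

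*Justification:* This is the model of [1] with $K$ classes. Allowing infinite supports or weaker forms of calibration only adds settings, so our impossibility results carry over.

Acting alone, agent $i$ has risk $R_i=\mathbb E\,L(P_i)$. The rule has risk $R(C)=\mathbb E\,C_Y(\mathbf P)$.

**Axiom 2** (Reliability). In every setting, $R(C)\le\max_iR_i$.

*Justification:* Picking an arbitrary agent already achieves this.

The *deficit* of $C$ is the supremum of $R(C)-\max_iR_i$ over settings. It is nonnegative, since all agents may make the same constant report. It is zero exactly when $C$ is reliable.

**Example II.4 (Random Deferral).** Fix a probability vector $w$ on the agents, and mixed actions $s_i(p)$ optimal for $p$. The rule $\sum_iw_is_i(p_i)$ has risk $\sum_iw_iR_i$, so it is reliable.

## III. Duality and Characterization Theorems

**Lemma III.1 (Loss-Sharing Certificate).** Suppose $C$ has deficit $\delta<\infty$. Then there are a probability vector $w$ and vectors $\lambda_i(p)\in\mathbb R^{\operatorname{supp}p}$ such that
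$$\langle p,\lambda_i(p)\rangle=w_iL(p)\qquad\text{for all }i,p,\tag{1}$$
$$C_y(\mathbf p)\le\delta+\sum_i\lambda_i(p_i)_y\qquad\text{for all }\mathbf p\text{ and }y\in S(\mathbf p).\tag{2}$$

*Proof.* **Finiteness.** Let $y\in S(\mathbf p)$. Put mass $1$ on $(\mathbf p,y)$. For each $i$ and each $z\ne y$, put mass $p_i(z)/p_i(y)$ on $([p_i,e_z]_i,z)$. After normalization this is a setting. Hence $C_y(\mathbf p)<\infty$.

**Weights.** Calibration is a linear constraint on the joint law, so mixtures of settings are settings. The vectors $(R(C)-R_i)_{i\le n}$ therefore form a convex set. It is disjoint from the open set $\{v:v_i>\delta\text{ for all }i\}$. A separating hyperplane gives a probability vector $w$ with
$$R(C)\le\delta+\sum_iw_iR_i\quad\text{in every setting.}\tag{3}$$

**Finitely many reports.** Fix a finite $F\subset\Delta$ containing the vertices. Consider vectors indexed by the pairs $(\mathbf p,y)$ with $\mathbf p\in F^n$ and $y\in S(\mathbf p)$. Let $\mathcal B$ be the subspace of vectors of the form $\sum_i\beta_i(p_i)_y$, where $\langle p,\beta_i(p)\rangle=0$ for all $i$ and all $p\in F$.

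A probability vector on these pairs is a setting exactly when it is orthogonal to $\mathcal B$. By (3), the vector
$$\varphi(\mathbf p,y)=\delta+\sum_iw_iL(p_i)-C_y(\mathbf p)$$
has nonnegative inner product with every nonnegative vector in $\mathcal B^\perp$. By Farkas' lemma, adding some element of $\mathcal B$ to $\varphi$ makes it coordinatewise nonnegative. With the corresponding $\beta_i$, the vectors $\lambda_i(p)_y=w_iL(p)+\beta_i(p)_y$ satisfy (1) and (2) for reports in $F$.

**All reports.** By (1), $\lambda_j(e_y)_y=w_jL(e_y)$. Applying (2) at $[p,e_y]_i$ gives $\lambda_i(p)_y\ge-\delta-B$ for $y\in\operatorname{supp}p$. Together with (1), this confines $\lambda_i(p)$ to a compact set that does not depend on $F$. Each instance of (1) or (2) is a closed condition, and any finitely many can be met together. Tychonoff's theorem gives a solution to all of them. ∎

**Theorem III.2 (Characterization of Reliable Rules).** A rule $C$ is reliable if and only if there are a probability vector $w$ and mixed actions $s_i(p)$, each optimal for $p$, such that
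$$C_y(\mathbf p)\le\sum_iw_i\,s_i(p_i)_y\qquad\text{for all }\mathbf p\text{ and }y\in S(\mathbf p).\tag{4}$$

*Proof.* In any setting $Y\in S(\mathbf P)$ almost surely, and calibration gives $\mathbb E\,s_i(P_i)_Y=R_i$. Thus (4) implies reliability.

Conversely, apply Lemma III.1 with $\delta=0$. Fix $i$ and $p$, and let $S=\operatorname{supp}p$. For any $q$ with support $S$, average (2) at $[p,q]_i$ against $q$. By (1),
$$L(q)\le\langle q,C([p,q]_i)\rangle\le\langle q,\lambda_i(p)\rangle+(1-w_i)L(q).$$
Therefore
$$\langle q,\lambda_i(p)\rangle\ge w_iL(q)\quad\text{whenever }\operatorname{supp}q=S.\tag{5}$$

If $w_i=0$, then (5) gives $\lambda_i(p)\ge0$, and (1) gives $\lambda_i(p)=0$. Choose any optimal $s_i(p)$.

If $w_i>0$, put $v=\lambda_i(p)/w_i$ and
$$U=\{u\in\mathbb R^S:\ u\ge s\text{ on }S\text{ for some mixed action }s\}.$$
The set $U$ is nonempty, convex, upward closed, and contained in the nonnegative orthant. It is also closed. Indeed, mixtures of $|S|+1$ actions suffice by Carathéodory's theorem. Along a convergent sequence in $U$, pass to limits of these actions and their coefficients, and discard the nonnegative terms whose coefficients tend to zero.

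Suppose $v\notin U$. Strict separation gives a nonzero $q\ge0$ with $\langle q,v\rangle<\inf_{u\in U}\langle q,u\rangle$. Adding a small positive constant to every coordinate of $q$ in $S$ preserves this inequality, because the right side cannot decrease. After normalization $q$ has support $S$, and the infimum equals $L(q)$. This contradicts (5).

Hence $v\ge s$ on $S$ for some mixed action $s$. Since $\langle p,v\rangle=L(p)$, the action $s$ is optimal for $p$ and equals $v$ on $S$. Take $s_i(p)=s$.

In both cases $\lambda_i(p)=w_is_i(p)$ on $S$, so (2) becomes (4). ∎

*Remark III.3 (Fewer Benchmark Agents).* Suppose $R(C)\le\max_{i\in I}R_i$ in every setting, for a fixed set $I$ of agents. The separation leading to (3) can then be carried out in $\mathbb R^I$. So (4) holds with $w$ supported on $I$.

## IV. Consequences for Specific Losses

### A. Multiclass and Set Prediction

**Theorem IV.1 (No Free Lunch for Finite Decision Problems).** Let $A$ be a finite set of finite vectors. Assume that no action is optimal for every $p$, and that no action is a convex combination of two others. A deterministic rule is reliable if and only if there are an agent $i$ and optimal actions $a(p)\in A$ such that
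$$C_y(\mathbf p)\le a(p_i)_y\qquad\text{for all }\mathbf p\text{ and }y\in S(\mathbf p).$$
In that case $C(\mathbf p)=a(p_i)$ whenever all reports have full support.

*Proof.* Sufficiency follows from Theorem III.2. For necessity, take $w$ and $s_i$ from that theorem.

Call an action *essential* if it is the unique optimum at some point of $\Delta^\circ$. Points with a unique optimum are dense, so the closed optimality regions of the essential actions cover $\Delta$. By assumption there are at least two such regions. Since $\Delta^\circ$ is connected, two distinct essential actions $a,b$ are both optimal at some $q\in\Delta^\circ$.

Suppose $0<w_i<1$ for some $i$. Choose $p,r\in\Delta^\circ$ with unique optima $a$ and $b$, respectively. Then (4) gives
$$C([p,r]_i)\le w_ia+(1-w_i)b.$$
The right side is optimal for $q$, so equality holds by (F). This makes an action a convex combination of two others, which is excluded.

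Hence $w_i=1$ for some $i$. By (F), the action $a(p)=C(p,\dots,p)$ agrees with $s_i(p)$ on $\operatorname{supp}p$. This proves the inequality, and the final assertion is again (F). ∎

**Corollary IV.2 (Classification and Top-$k$ Prediction).** A deterministic top-$k$ rule is reliable if and only if there are an agent $i$ and a choice $T(p)$ of top-$k$ set for each $p$ such that the output always contains $T(p_i)\cap S(\mathbf p)$. Every reliable randomized rule has the same inclusion probabilities as a fixed random deferral on all profiles of full support.

*Proof.* The actions are vertices of a cube, so Theorem IV.1 applies and gives the first claim. For the second, both sides of (4) sum to $K-k$ over $y$, so equality holds. ∎

Thus a reliable deterministic rule may drop a label chosen by its designated agent only when some agent gives that label probability zero.

*Remark IV.3 (Scope).* Theorem IV.1 also covers sets of variable size with loss $\mathbf 1[y\notin T]+\kappa|T|$, where $0<\kappa<1$ and $\kappa K\ne1$. These loss vectors are the vertices of an invertible affine image of the cube.

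The condition on convex combinations cannot be dropped. With two agents, two classes and an abstention action of loss $1/2$, abstaining upon disagreement satisfies (4) with equality.

### B. Probabilistic Prediction

**Corollary IV.4 (Log and Brier Losses).** Consider a rule that outputs a distribution $q=q(\mathbf p)$. It is reliable under log loss if and only if, for some fixed probability vector $w$,
$$q(y)\ge\prod_ip_i(y)^{w_i}\qquad\text{for all }\mathbf p\text{ and }y\in S(\mathbf p).$$
It is reliable under Brier loss if and only if, for some fixed $w$,
$$\|q-e_y\|^2\le\sum_iw_i\|p_i-e_y\|^2\qquad\text{for all }\mathbf p\text{ and }y\in S(\mathbf p).$$

*Proof.* Under either loss, the only optimal action for $p$ is to report $p$. Substitute this into (4). ∎

The Jensen inequality commonly used to justify averaging is therefore also necessary for the guarantee.

### C. Stronger Benchmarks

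**Corollary IV.5 (The Second-Worst Agent Cannot Be Matched).** Suppose that in every setting, $R(C)$ is at most the second largest of $R_1,\dots,R_n$. Then a single action is optimal throughout $\Delta^\circ$.

*Proof.* Take a representation (4) and an agent $j$ with $w_j>0$. The hypothesis implies $R(C)\le\max_{i\ne j}R_i$. By Remark III.3, there is a second representation in which $j$ has weight zero.

Fix $p\in\Delta^\circ$. The second representation and (F) show that $C([q,p]_j)$ does not depend on $q\in\Delta^\circ$. The first representation at $q=p$, with (F), identifies this vector as $\sum_iw_is_i(p)$. The first representation at a general $q$ then gives $s_j(p)\le s_j(q)$. So $s_j(p)$ is optimal for every $q\in\Delta^\circ$, as is each action it uses. ∎

## V. Quantitative Guarantees

This section concerns deterministic classification, so $V(p)=\max_yp(y)$.

### A. Stability

**Theorem V.1 (Nearly Reliable Rules Nearly Defer).** Let $C$ have deficit $\delta<1/15$. There is an agent $i$ such that $C$ outputs $y$ whenever
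$$p_i(y)-\max_{z\ne y}p_i(z)>2\delta\qquad\text{and}\qquad\min_{j\ne i}p_j(y)>2(K+10)\delta.$$

*Proof.* Take the certificate of Lemma III.1 and put $g_j(p)_y=w_j-\lambda_j(p)_y$. Then
$$\langle p,g_j(p)\rangle=w_jV(p),\qquad c_y(\mathbf p)\ge\sum_jg_j(p_j)_y-\delta\quad(y\in S(\mathbf p)).\tag{6}$$
Define
$$\xi_j(q)=\sup_{p:\ \operatorname{supp}p\supseteq\operatorname{supp}q}\langle q,g_j(p)\rangle-w_jV(q).$$
Taking $p=q$ shows that $\xi_j(q)\ge0$. Averaging the inequality in (6) against $q$, and using $\langle q,c\rangle\le V(q)$, shows that $\sum_j\xi_j(q)\le\delta$.

Let $0<t<1$ with $t\le p(y)$, and write $p=te_y+(1-t)q$. The identity in (6) yields
$$g_j(p)_y\ge w_j\,\frac{V(p)-(1-t)V(q)}{t}-\frac{1-t}{t}\,\xi_j(q).\tag{7}$$
The first fraction is nonnegative. It equals $1$ if $y$ leads every other class in $p$ by at least $t$.

**One agent carries almost all the weight.** Let the agents in a set $J$ report $(2/3,1/3,0,\dots,0)$, and let the others report $(1/3,2/3,0,\dots,0)$. Write $w(J)=\sum_{j\in J}w_j$. Using (7) with $t=1/3$ in (6) gives
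$$c_1\ge w(J)-2\sum_{j\in J}\xi_j\!\left(\tfrac{e_1+e_2}{2}\right)-2\sum_{j\notin J}\xi_j(e_2)-\delta\ge w(J)-5\delta.$$
Likewise $c_2\ge1-w(J)-5\delta$. One of $c_1,c_2$ is zero, so $w(J)$ never lies in $(5\delta,1-5\delta)$. Adding agents to $J$ one at a time, we find an agent with $w_i\ge1-10\delta>5\delta$. Taking $J=\{i\}$ gives $w_i\ge1-5\delta$.

**That agent is followed.** Take a profile as in the statement. Choose $\gamma\in(2\delta,1)$ no larger than agent $i$'s margin, and $\tau\in(2(K+10)\delta,1)$ no larger than $\min_{j\ne i}p_j(y)$. By (7),
$$g_i(p_i)_y\ge w_i+\delta-\delta/\gamma,\qquad g_j(p_j)_y\ge-\xi_j(q_j)/\tau\quad(j\ne i)$$
for suitable $q_j$. Since $g_j(p)_z\le w_j+\xi_j(e_z)$ for $z\in\operatorname{supp}p$, we have $\xi_j(q_j)\le w_j+\sum_z\xi_j(e_z)$. The sum of these bounds over $j\ne i$ is at most $(K+5)\delta$. Hence
$$c_y(\mathbf p)\ge1-5\delta-\frac\delta\gamma-\frac{(K+5)\delta}\tau\ge1-\frac\delta\gamma-\frac{(K+10)\delta}\tau>0.$$
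As $C$ is deterministic, it outputs $y$. ∎

*Remark V.2 (Optimal Rate).* Both thresholds must be at least linear in $\delta$. Follow agent 1, but output class 1 whenever $p_1(1)\ge V(p_1)-\delta$. This rule has deficit at most $\delta$. So does a rule that overrides agent 1's class whenever agent 2 gives it probability at most $\delta/K$, because calibration gives $\Pr(P_2(Y)\le\delta/K)\le\delta$.

### B. The Cost of Equal Treatment

A rule is *equitable* if it is invariant under some transitive group of permutations of the agents. This includes every rule that ignores the agents' identities.

**Theorem V.3 (Equitable Rules).** For every equitable deterministic classification rule and every $\eta>0$, there is a setting in which each agent has accuracy at least $1/2$ and the rule has accuracy at most $1/(n+1)+\eta$. Its deficit is therefore at least
$$\frac12-\frac1{n+1}.$$
Majority vote attains this deficit for $K=2$ and odd $n$. For all $K$ and $n$, plurality vote has deficit at most $1/2$.

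*Proof.* For $t\in(0,1)$, let $r_t=(1-t)e_1+te_2$. Color $t$ red if the rule outputs class 1 when everyone reports $r_t$, and blue otherwise. If only one color occurs, let everyone report $r_t$, with $t$ near $1$ if that color is red and near $0$ if it is blue. The rule then has accuracy near zero.

Otherwise some $t\in(0,1)$ lies in the closure of both colors. Choose a red $u$ and a blue $v$ near $t$. Change the reports from $r_v$ to $r_u$ one agent at a time. For some $j$, we find a profile $\mathbf p$ with $j$ reports $r_u$ where the output is not 1, and a profile $\mathbf p'$ with $j+1$ such reports where the output is 1.

Assign the following unnormalized masses:

- $1-t$ to label 1 with a uniformly random image of $\mathbf p$ under the group;
- $t$ to label 2 with a uniformly random image of $\mathbf p'$;
- $m_1$ to label 1 with all reports $r_u$;
- $m_2$ to label 2 with all reports $r_v$.

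By transitivity, every agent is calibrated if
$$m_1=\frac{1-u}{u}\cdot\frac{t(j+1)}n-\frac{(1-t)j}n,\qquad m_2=\frac v{1-v}\cdot\frac{(1-t)(n-j)}n-\frac{t(n-j-1)}n.$$
As $u,v\to t$, these masses tend to $(1-t)/n$ and $t/n$, so they are eventually positive. The rule errs on the first two parts, which have mass $1$ out of a total tending to $1+1/n$. Each report is supported on two classes, so each agent has accuracy at least $1/2$.

For the upper bounds, break ties by class index and let $R=\max_iR_i$. For $K=2$ and odd $n$, Markov's inequality bounds the error of majority by $2nR/(n+1)$. Since $R\le1/2$, its deficit is at most $(n-1)/(2(n+1))$, which is the stated value. Plurality errs only if at least half the agents err, so its error is at most $\min(1,2R)\le R+1/2$. ∎

## VI. Independent Agents and Prior Knowledge

Call a setting *independent* if the reports are independent given $Y$. We construct such settings as follows. Take a prior $\mu\in\Delta^\circ$ and finitely supported nonnegative measures $\pi_i$ on $\Delta$ with $\sum_p\pi_i(p)p=\mu$. Draw $Y\sim\mu$, and then draw the reports independently with
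$$\Pr(P_i=p\mid Y=y)=\pi_i(p)p(y)/\mu(y).$$
Each $P_i$ is then calibrated and has law $\pi_i$.

In Lemmas VI.1 and VI.2, $C=\mathbf 1-c$ is a top-$k$ rule satisfying $R(C)\le\max_iR_i$ in all independent settings. A report $p$ is *strict* if it has full support and a unique top-$k$ set $T(p)$.

### A. Two Families of Tests

For a strict report $r$, let $G_r(p)=V(p)-\langle p,\mathbf 1_{T(r)}\rangle$, and define
$$w_i(r)=\inf_{p\in\Delta^\circ:\ G_r(p)>0}\ \frac{\langle p,\ c([p,r]_i)-\mathbf 1_{T(r)}\rangle}{G_r(p)}.$$
This is the fraction of a lone dissenter's advantage that the rule is sure to capture.

**Lemma VI.1 (Lone Dissenters).** We have $0\le w_i(r)\le1$ and $\sum_iw_i(r)\ge1$.

*Proof.* The upper bound follows from $\langle p,c\rangle\le V(p)$. The setting in which everyone always reports $r$ forces $c(r,\dots,r)=\mathbf 1_{T(r)}$.

Take reports $p_i\in\Delta^\circ$ with $G_r(p_i)>0$, and numbers $\varepsilon_i\ge0$. Choose $M$ so large that each $p_i'=r+(r-p_i)/M$ is strict with top set $T(r)$. For small $t>0$, let $\pi_i$ put mass $t\varepsilon_i$ on $p_i$, mass $tM\varepsilon_i$ on $p_i'$, and the remainder on $r$. Its mean is $r$.

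In the resulting independent setting, agent $i$ has accuracy $V(r)+t\varepsilon_iG_r(p_i)$. We compare the rule with the constant output $T(r)$, whose accuracy is $V(r)$:

- If everyone reports $r$, the two agree.
- The probability that two or more agents depart from $r$ is $O(t^2)$.
- If only agent $i$ departs, the posterior of $Y$ is that agent's report, since a report of $r$ has the same probability under every label. When the report is $p_i'$, the rule cannot improve on $T(r)$.

Subtracting $V(r)$ from the accuracies, dividing by $t$ and letting $t\to0$, we obtain
$$\sum_i\varepsilon_i\langle p_i,\ c([p_i,r]_i)-\mathbf 1_{T(r)}\rangle\ge\min_i\varepsilon_iG_r(p_i).$$
Taking only one $\varepsilon_i$ nonzero gives $w_i(r)\ge0$. Taking $\varepsilon_i=1/G_r(p_i)$ for all $i$, and then infima over the $p_i$, gives $\sum_iw_i(r)\ge1$. ∎

For each class $z$, fix a $k$-set $T_z\ni z$ and strict reports $f^z_m\to e_z$ with $T(f_m^z)=T_z$. Since $C$ may be discontinuous, all limits in $m$ are taken along one fixed free ultrafilter on $\mathbb N$. Such limits exist for bounded sequences and respect sums, products and weak inequalities. Define
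$$d_i^z(p)=\lim_mC_z([p,f_m^z]_i).$$
This is the probability that agent $i$, by reporting $p$, makes the rule omit a class of which everyone else is nearly certain.

**Lemma VI.2 (Nearly Certain Crowds).** Let $\mu\in\Delta^\circ$. Let $\alpha_i$ be finitely supported nonnegative measures on $\Delta^\circ$ such that
$$b_i(z):=\sum_p\alpha_i(p)p(z)/\mu(z)<1\quad\text{for all }i,z.$$
Then, for every profile $\mathbf p$ of full support and every class $y$,
$$\sum_{i,z,p}\alpha_i(p)p(z)d_i^z(p)\prod_{j\ne i}(1-b_j(z))+\mu(y)C_y(\mathbf p)\prod_i\frac{\alpha_i(p_i)p_i(y)}{\mu(y)}\le\max_i\sum_p\alpha_i(p)L(p).\tag{8}$$

*Proof.* The vector $\mu-\sum_p\alpha_i(p)p$ has positive coordinates. For large $m$ it is therefore a positive combination of $f_m^1,\dots,f_m^K$, with coefficients tending to $\mu(z)(1-b_i(z))$. Add these masses to $\alpha_i$ to obtain $\pi_i$, and form the independent setting.

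Since $L(f_m^z)\to0$, agent $i$'s risk tends to $\sum_p\alpha_i(p)L(p)$. Given $Y=z$, agent $j$ reports $f_m^z$ with probability tending to $1-b_j(z)$.

Losses are nonnegative, so we may bound $R(C)$ below by keeping only some outcomes. Keep $(\mathbf p,y)$ and the outcomes $([p,f_m^z]_i,z)$ with $\alpha_i(p)>0$. These are distinct for large $m$, because $n\ge2$. Passing to the limit gives (8). ∎

### B. Independence Alone Does Not Help

**Theorem VI.3 (No Free Lunch under Independence).** Let $C$ be a top-$k$ rule with $R(C)\le\max_iR_i$ in every independent setting.

1. If $C$ is deterministic, there is an agent $i$ such that $C$ outputs $T(p_i)$ on every profile of full support in which $p_i$ is strict.
2. If $k=1$ and $K\ge3$, with $C$ possibly randomized, there is a probability vector $\sigma$ such that $c(\mathbf p)=\sum_i\sigma_i\mathbf 1_{T(p_i)}$ on every profile of strict reports.

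*Proof.* **Step 1: an upper bound on total influence.** Define
$$\sigma_i=\sup_{p\in\Delta^\circ}\frac{\sum_zp(z)d_i^z(p)}{L(p)}.$$
Apply (8) with $\mu$ uniform and $\alpha_i$ a mass $t/L(p_i)$ at an arbitrary $p_i\in\Delta^\circ$. Drop the second term, divide by $t$ and let $t\to0$. Taking suprema over the $p_i$ gives $\sum_i\sigma_i\le1$.

**Step 2: a matching lower bound.** Put $w_i^z=\lim_mw_i(f_m^z)$. By Lemma VI.1, $\sum_iw_i^z\ge1$.

Say that $p\in\Delta^\circ$ *challenges* $z$ if $T_z$ is best for $p$ among the $k$-sets containing $z$, but not among all $k$-sets. For such $p$, only sets that omit $z$ can improve on $T_z$. So every vector $c$ of inclusion probabilities satisfies
$$\langle p,c-\mathbf 1_{T_z}\rangle\le(1-c_z)\big(V(p)-\langle p,\mathbf 1_{T_z}\rangle\big).$$
By the definition of $w_i(f_m^z)$,
$$d_i^z(p)\ge w_i^z\quad\text{whenever }p\text{ challenges }z.\tag{9}$$

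Consider reports that rank the classes of $T_z\setminus\{z\}$ first, then one class outside $T_z$, and then $z$, with arbitrarily small mass on any remaining classes. They challenge $z$, and $p(z)/L(p)$ can be made arbitrarily close to $1$. Hence $\sigma_i\ge w_i^z$. Comparing sums with Step 1 shows that
$$w_i^z=\sigma_i\ \text{ for all }i,z,\qquad\sum_i\sigma_i=1.$$

**Step 3: every strict dissent has this influence.** We claim that in both cases of the theorem,
$$d_i^z(p)\ge\sigma_i\quad\text{whenever }p\text{ is strict and }z\notin T(p).\tag{10}$$
If $k=1$, every such $p$ challenges $z$, and (9) applies.

If $C$ is deterministic, then $d_i^z$ takes values in $\{0,1\}$. Take $i$ with $\sigma_i>0$. By (9), $d_i^z=1$ on the reports constructed in Step 2. So $\sigma_i=1$, and all other weights vanish. Now let $p$ be strict with $z\notin T(p)$. Then $T_z$ is not optimal for $p$. Since $w_i^z=1$, the limit of $c([p,f_m^z]_i)$ is optimal for $p$, and so equals $\mathbf 1_{T(p)}$. Thus $d_i^z(p)=1$, which proves (10).

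**Step 4: a rare class tests an arbitrary profile.** Fix a class $y$ and a profile $\mathbf p$ of full support in which $p_i$ is strict whenever $\sigma_i>0$. Sums weighted by $\sigma_i$ below run over these agents.

Let $\eta>0$. Take a strict report $q$ and numbers $\beta_i\ge0$ with $\beta_iq(y)<\eta$. Let $\alpha_i$ consist of mass $t/p_i(y)$ at $p_i$ and mass $t\beta_i$ at $q$. Let $\mu(y)=t(1+\eta)$, with the other classes equally likely.

Then $b_i(y)<1$, and $b_i(z)\to0$ as $t\to0$ for $z\ne y$. Write
$$\rho_i=\frac{L(p_i)}{p_i(y)}+\beta_iL(q).$$
In the first sum of (8), drop the terms with $z=y$ and bound the others using (10). Recall that $L(p)=\sum_{z\notin T(p)}p(z)$ for strict $p$. Dividing by $t$ and letting $t\to0$ gives
$$(1+\eta)^{1-n}C_y(\mathbf p)+\sum_i\sigma_i\big(\rho_i-\mathbf 1[y\notin T(p_i)]-\eta\big)\le\max_i\rho_i.\tag{11}$$

*Case $K\ge k+2$.* Choose $q$ close to the uniform distribution on $[K]\setminus\{y\}$. Then $q(y)$ is arbitrarily small, while $L(q)$ stays bounded away from zero. Choose the $\beta_i$ so that every $\rho_i$ equals $\max_jL(p_j)/p_j(y)$. These $\beta_i$ stay bounded, so the condition $\beta_iq(y)<\eta$ can be met.

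The $\rho_i$ now cancel in (11). Letting $\eta\to0$ gives
$$C_y(\mathbf p)\le\sum_i\sigma_i\mathbf 1[y\notin T(p_i)].$$
Both sides sum to $K-k$ over $y$, so equality holds. This proves part 2, and part 1 for $K\ge k+2$.

*Case $K=k+1$.* Only part 1 remains, so $\sigma_i=1$ for some $i$. Take every $\beta_j=0$. Here $L(p)=\min_zp(z)$, so $0<\rho_j\le1$ for all $j$. For $y\in T(p_i)$, letting $\eta\to0$ in (11) gives $C_y(\mathbf p)\le1-\rho_i<1$. The output therefore contains $T(p_i)$, and hence equals it. ∎

### C. Limits of the Impossibility

The restriction $K\ge3$ in part 2 is necessary.

**Proposition VI.4 (A Binary Exception).** For $K=2$ and $n\ge3$, some randomized classification rule matches the worst agent in every independent setting, yet differs from every random deferral on strict profiles.

*Proof.* Use only the first three agents. Put $g(p)=(1-p(2)/p(1))_+$ and $h(p)=(1-p(1)/p(2))_+$, each taken to be zero when its denominator vanishes. Let $D(\mathbf p)$ be the determinant with rows $(1,g(p_i),h(p_i))$ for $i=1,2,3$. Output class 1 with probability
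$$c_1(\mathbf p)=\frac13\sum_{i=1}^3\mathbf 1[p_i(1)>1/2]+\frac16D(\mathbf p).$$
The number $|D|$ is twice the area of a triangle in the unit square, so $|D|\le1$. If $D\ne0$, each class is strictly favored by one of the three agents. Hence $c_1\in[0,1]$. Also $D$ varies over strict profiles with the same favored classes, so the rule is not a random deferral.

Consider an independent setting with prior $\mu$. If $\mu$ is a vertex, the rule is always right. Otherwise let $a_1,a_2,a_3$ be the agents' accuracies, and let $s$ be the difference between the largest and smallest. Calibration gives
$$\mu(1)\,\mathbb E[g(P_i)\mid Y=1]=\mathbb E\,(P_i(1)-P_i(2))_+=a_i-\mu(2).$$
By independence and multilinearity, $\mu(1)\mathbb E[D\mid Y=1]$ is the determinant with rows $(1,a_i,\mathbb E[h(P_i)\mid Y=1])$. Its absolute value is at most $s$, by the same area bound. Symmetrically, $|\mu(2)\mathbb E[D\mid Y=2]|\le s$. The rule's accuracy is thus at least
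$$\frac{a_1+a_2+a_3}3-\frac s3\ge\min(a_1,a_2,a_3).\qquad∎$$

**Proposition VI.5 (Knowledge of the Prior).**

1. In any decision problem, fix $\mu\in\Delta^\circ$. A rule that matches the worst agent in every setting with $Y\sim\mu$ is reliable.
2. For classification, fix $0<\epsilon\le1/K$. Some deterministic rule matches the worst agent in every independent setting with $\min_y\Pr(Y=y)\ge\epsilon$, and follows no fixed agent on strict profiles.

*Proof.* For part 1, the setting in which $Y\sim\mu$ and everyone reports $e_Y$ forces $C_y(e_y,\dots,e_y)=L(e_y)$ for all $y$. Now take any setting, with prior $\mu'$. Give it a small weight $t$, and mix it with the fully informed setting of prior $(\mu-t\mu')/(1-t)$. The mixture has prior $\mu$, and each difference $R(C)-R_i$ is multiplied by $t$. So the guarantee holds in the original setting.

For part 2, let $a$ be agent 1's top class. If some $y$ satisfies
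$$\prod_ip_i(y)>\epsilon^{1-n}\prod_ip_i(a),$$
output the first such $y$. Otherwise output $a$. In an independent setting with prior $\mu$, the posterior is proportional to $\mu(y)^{1-n}\prod_ip_i(y)$. Every override therefore moves to a class of larger posterior probability, and the rule is at least as accurate as agent 1. It overrides agent 1 when the others are sufficiently confident in a common different class. It follows agent 1 against all others when their reports are close enough to uniform. ∎

## VII. Design Principles for Combining Predictors

First, *check the inequality label by label*. When only individual calibration is known, (4) is the exact test. Voting and following the most confident agent both fail it for classification.

Second, *match the guarantee to the loss*. Averaging forecasts is reliable under log and Brier loss. Taking the top class of the uniform average is an equitable deterministic rule, so Theorem V.3 applies to it.

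Third, *pair independence with information about base rates*. Jury arguments typically assume that each voter is usually right on each class. Calibration does not imply this for rare classes.

## VIII. Theoretical Landscape: What the Assumptions Enable

For deterministic classification, neither a known prior nor conditional independence removes the need to defer. Independence together with any positive lower bound on the class probabilities does.

Theorem VI.3 is qualitative: its settings may involve very rare classes and very small differences in risk. We have not characterized the rules that are reliable under independence for general losses, for randomized binary classification, or for randomized top-$k$ prediction with $k\ge2$. Theorem III.2 covers all of these cases when dependence is unrestricted.

## IX. Comparison to the Binary Theorem

Table I compares our results with the earlier theorem.

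**Table I. Scope of the no-free-lunch results**

| Property | Theorem 1 of [1] | This paper |
|---|---|---|
| Labels | Two | Any finite number |
| Loss | Zero-one | General, including set and log losses (Theorem III.2) |
| Rules | Deterministic | Deterministic or randomized |
| Conclusion | Deferral when nobody is certain | Necessary and sufficient condition on all profiles |
| Approximate reliability | Not covered | Linear stability (Theorem V.1) |
| Settings needed to force deferral | Arbitrary dependence | Conditionally independent ones suffice (Theorem VI.3) |

## X. Conclusion

A rule matches the worst calibrated agent in every setting exactly when it does at least as well as a fixed random deferral on every possible label. For multiclass and set prediction, this leaves deterministic rules with deferral to one agent, apart from labels that some agent rules out. For classification, the conclusion survives small tolerance, knowledge of the prior, and conditional independence, each taken separately. Collaboration becomes possible once independence is combined with a bound on how rare a class can be.
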